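# Kernel Learning without Cross-Validation

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel learning was proposed as a convex substitute for cross-validation, yet its statistical guarantees rely on a regularization constant that is chosen separately. Lanckriet et al. (2004) and Bach et al. (2004) observed that this constant can be learned too, by treating the identity matrix as one more kernel. The resulting machine has no free parameter, but its penalty sits exactly at the noise level, where the standard bounds fail. We prove that it satisfies a distribution-free oracle inequality, in both classification and regression. With Gaussian kernels of all widths it reduces to the hard margin machine, which fits every noisy label. We show that this machine is nevertheless Bayes consistent in every fixed dimension, under a weak moment condition. Without knowing the smoothness $\beta$, the intrinsic dimension $\rho$ or the noise level, it attains the minimax rate whenever $\beta<\rho/2$. For regression on the sphere it does so for every $\beta$, up to logarithmic factors.

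## 1 Introduction

A support vector machine (SVM) is trained by convex optimization, but its kernel and its constant $C$ are usually chosen by cross-validation. Lanckriet et al. (2004) proposed to choose the kernel by maximizing the margin. Bach et al. (2004) identified this problem with a block $\ell_1$-norm machine, the *support kernel machine* (SKM), and gave a scalable algorithm for it. Both papers note that $C$ can be learned in the same way, which leaves nothing to tune. This raises a question that underlies the whole approach: can the margin alone do the work of cross-validation?

The existing theory does not say. Margin bounds for learned kernels (Srebro and Ben-David, 2006, Cortes et al., 2010) need the squared inverse margin to be small compared with the sample size $n$, whereas here, with noisy labels, it is proportional to $n$. Known convergence rates (Ying and Zhou, 2007, Koltchinskii and Yuan, 2010) concern penalties whose size is set outside the optimization problem.

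There are also reasons to expect a negative answer. If narrow Gaussian kernels are available, the machine can interpolate the data. In fixed dimension, minimum-norm interpolation is inconsistent for the Laplace kernel, even with a data-dependent width (Rakhlin and Zhai, 2019), and for a range of Sobolev norms (Karhadkar et al., 2026). Medvedev et al. (2024) reach the same conclusion for a single Gaussian kernel on the sphere, under a universality ansatz. Interpolating rules with optimal or near-optimal rates do exist, but they are built for the purpose, with smoothing parameters that are tuned or aggregated (Belkin et al., 2019, Haas et al., 2023, Chhor et al., 2024).

In this paper we show that the margin does suffice. For any family of normalized kernels and any distribution, we bound the risk of every near-optimal solution of the tuning-free SKM. For a finite family, the price of learning the kernel is governed by the number of support kernels. For Gaussian kernels we obtain consistency and adaptive minimax rates. We know of no earlier nonparametric consistency result for this machine. We also show where it falls short of cross-validation: on irregular input distributions, it cannot in general beat the rate $n^{-1/2}$.

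Section 2 defines the machine, Section 3 presents the oracle inequality, and Section 4 treats Gaussian kernels. Proofs are in the appendices.

## 2 Learning the kernel and the constant $C$

### 2.1 Learning problem

We observe $n\geqslant3$ independent copies $(x_i,y_i)$ of a pair $(X,Y)\in\mathcal X\times[-1,1]$ with law $P$. We treat two problems together:

- In *regression*, we let $I_y=\{y\}$.
- In *classification*, $Y\in\{-1,1\}$ and we let $I_y=\{u:yu\geqslant1\}$.

A function *fits* observation $i$ if its value there lies in $I_{y_i}$. The loss $\ell(u,y)=\operatorname{dist}(u,I_y)^2$ is the square loss or the squared hinge loss, and $R(g)=\mathbb E\,\ell(g(X),Y)$.

Let $f^*(x)=\mathbb E[Y\mid X=x]$ and $\sigma^2=\mathbb E(Y-f^*(X))^2$. We write $\|\cdot\|_P$ for the $L^2(P)$ norm, $|\cdot|$ for the Euclidean norm, and $\bar u$ for $u$ clipped to $[-1,1]$. Since $(\bar u-y)^2\leqslant\ell(u,y)\leqslant(u-y)^2$, we have
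$$\sigma^2\leqslant R(g)\leqslant\sigma^2+\|g-f^*\|_P^2.\tag{1}$$
We measure performance by $\mathcal E(f)=\|\bar f-f^*\|_P^2$. In classification, the error probability of $\operatorname{sign}f$ exceeds the Bayes error by at most $\mathcal E(f)^{1/2}$. All data-dependent choices are assumed measurable, and $c$ denotes constants that may change from line to line.

### 2.2 Tuning-free support kernel machine

Let $\mathcal K$ be a family of kernels with $k(x,x)\leqslant1$, and let $\|\cdot\|_k$ be the norm of the Hilbert space of $k$. We consider the problem
$$
\begin{array}{rll}
&\min&\sum_j\|f_j\|_{k_j}+|\xi|\\
(T)&\text{w.r.t.}&\text{finitely many }k_j\in\mathcal K,\text{ functions }f_j,\ \xi\in\mathbb R^n\\
&\text{s.t.}&\sum_jf_j(x_i)+\xi_i\in I_{y_i},\quad\forall i\in\{1,\dots,n\}.
\end{array}
$$
In classification, this is the hard margin SKM without offset, with equal weights and the identity matrix as an extra kernel. Equal weights correspond to the usual trace normalization when all kernels have unit diagonal.

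Let $\|f\|_{\mathcal K}$ be the infimum of $\sum_j\|f_j\|_{k_j}$ over finite decompositions $f=\sum_jf_j$. Then $(T)$ minimizes
$$\Phi(f)=\|f\|_{\mathcal K}+\Big(\sum_i\ell(f(x_i),y_i)\Big)^{1/2}.$$
We let $V=\inf_f\Phi(f)^2$, so that $V\leqslant\Phi(0)^2\leqslant n$. For $\tau\geqslant1$, a *$\tau$-solution* is any $\hat f$ with $\Phi(\hat f)^2\leqslant V+\tau$.

### 2.3 Equivalence with the hard margin

Let $k_h(x,x')=\exp(-|x-x'|^2/h^2)$ on $\mathbb R^d$, and let $\mathcal G=\{k_h:h>0\}$. Kernel learning over such continuous families was studied by Micchelli and Pontil (2005).

If the $x_i$ are distinct, the Gram matrix of $k_h$ tends to the identity as $h\to0$. Any $\xi$ can then be interpolated with norm arbitrarily close to $|\xi|$. For $\mathcal K=\mathcal G$, problem $(T)$ therefore has the same value as
$$(H)\qquad\min\ \|f\|_{\mathcal G}\quad\text{s.t.}\quad f(x_i)\in I_{y_i},\ \forall i.$$
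Every feasible point of $(H)$ whose squared norm is within 1 of the infimum is a 1-solution of $(T)$. Our results thus cover maximum margin classification and minimum-norm interpolation for the fixed norm $\|\cdot\|_{\mathcal G}$.

### 2.4 Related machines

In regression, $(T)$ is a group square-root lasso (Belloni et al., 2011, Bunea et al., 2014). With rank-one kernels it is a form of the SPICE estimator (Stoica et al., 2011). The standard square-root lasso analysis would require the noise vector $w$ to satisfy $w^\top Kw<|w|^2$ for every Gram matrix $K$ in the family, with high probability. For unit-diagonal kernels the two sides have equal expectations, so that analysis does not apply.

## 3 Oracle inequality

### 3.1 Covers and support kernels

To treat the identity matrix as a kernel, we attach to each input an independent uniform tag $u\in[0,1]$. We write $z=(x,u)$ and $\delta(z,z')=1_{u=u'}$. Let $\mathcal C$ be the convex hull of $\mathcal K\cup\{\delta\}$.

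Given a $\tau$-solution $\hat f$, choose a feasible point of $(T)$ with $\sum_jf_j=\hat f$ whose objective $N$ satisfies $N^2\leqslant V+2\tau$. The *learned kernel* is $\eta_0\delta+\sum_j\eta_jk_j$, where $\eta_j=\|f_j\|_{k_j}/N$ and $\eta_0=|\xi|/N$. (If $N=0$, we take $\delta$.) The $k_j$ with $\eta_j>0$ are the support kernels.

A *cover* is a countable set $\mathcal N\subset\mathcal C$, fixed in advance, with lengths $B(\kappa)$ such that:

- $\sum_{\kappa\in\mathcal N}e^{-B(\kappa)}\leqslant1$;
- every element of $\mathcal C$ is at most $(1+1/n)\kappa$ in the positive semidefinite order, for some $\kappa\in\mathcal N$.

We let $\hat\kappa$ be such an element for the learned kernel, and set $B=\mathbb E\,B(\hat\kappa)$. The cover is used only in the analysis.

### 3.2 Theoretical bounds

**Theorem 1** *For any distribution $P$, family $\mathcal K$ and cover, let*
$$W=\inf_g\Big(\sqrt{R(g)}+\frac{\|g\|_{\mathcal K}}{\sqrt n}\Big)^2,\qquad\varepsilon=\frac{(B+\tau)\log^2n}{n}.$$
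*Every $\tau$-solution satisfies, for all $\theta\in(0,1]$,*
$$\mathbb E\,\mathcal E(\hat f)\leqslant(1+\theta)(W-\sigma^2)+\frac c\theta\big(\sqrt{W\varepsilon}+\varepsilon\big),$$
*where $c$ is an absolute constant.*

The proof is in Appendix A. The quantity $W$ has the form of the optimistic rates that Zhou et al. (2021) obtain for Gaussian features; here nothing is assumed about the law of the features. Taking $\theta=1$ and using (1) gives
$$\mathbb E\,\mathcal E(\hat f)\leqslant c\inf_g\Big\{\|g-f^*\|_P^2+\frac{\sigma\|g\|_{\mathcal K}}{\sqrt n}+\frac{\|g\|_{\mathcal K}^2}{n}\Big\}+c\,(\sigma\sqrt\varepsilon+\varepsilon).\tag{2}$$

**Corollary 2** *If $\mathcal K$ has $m$ elements and $\hat s$ is the number of support kernels, Theorem 1 holds with $B\leqslant c\,(1+\mathbb E\hat s)\log(mn)$.*

The cover is constructed in Appendix B. The bound counts support kernels, and remains useful when every observation is a support vector. Since $\hat s\leqslant m$, the remainder vanishes whenever $m=o(n/\log^3n)$ and $\tau=o(n/\log^2n)$.

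The tolerance $\tau$ also accommodates the Moreau-Yosida regularization of Bach et al. (2004). With parameters at most $a$, it multiplies the squared objective by at most $1+a^2$. Its minimizer is therefore a $\tau$-solution with $\tau=\max(1,a^2n)$.

### 3.3 The role of conic duality

The proof of Theorem 1 has three steps.

1. The identity kernel contributes the constraint $|\alpha|^2\leqslant V$ to the conic dual. This implies that deleting $p$ random observations lowers the squared norm by at most about $pV/n$ on average, even for a kernel chosen from the full sample.
2. This drop dominates the cumulative error made in predicting the deleted observations one after another. For a fixed kernel this is a known mistake bound (see Liang and Recht, 2023). The margin thus controls a hold-out error that is never computed.
3. A stability lemma transfers the guarantee from the hold-out predictors to $\hat f$. It needs no lower bound on the spectrum of the Gram matrix, which is why it applies to interpolation.

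### 3.4 Limits of the margin criterion

**Proposition 3** *The following hold for all large $n$ and all 1-solutions, in both regression and classification.*

*(a) For any $\mathcal K$ and any two points of $\mathcal X$, there is a distribution with $X$ supported on these points such that $\mathbb E\,\mathcal E(\hat f)\geqslant1/(64\sqrt n)$.*

*(b) There are $m=n$ unit-diagonal kernels and a distribution with $W=\sigma^2$ such that $\mathbb E\,\mathcal E(\hat f)\geqslant1/c$.*

The proof is in Appendix E. By (b), the condition on $m$ following Corollary 2 is sharp up to logarithms. In particular, the $\log m$ dependence familiar from margin bounds is impossible here.

## 4 Gaussian kernels

### 4.1 Consistency and adaptive rates

Let $\mathcal G_n=\{k_h:n^{-2}\leqslant h\leqslant n^2\}$. We consider two cases:

(i) $\mathcal K=\mathcal G_n$, and $P$ is arbitrary.

(ii) $\mathcal K=\mathcal G$, and $\mathbb E|X|^a+\mathbb E|X-X'|^{-a}\leqslant A$ for some $a>0$ and $A<\infty$, where $X'$ is an independent copy of $X$.

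Case (ii) includes the hard margin machine $(H)$. Its condition holds, for example, for bounded densities on compact submanifolds of positive dimension.

**Theorem 4** *Let $\hat f$ be a 1-solution in case (i) or (ii), for regression or classification.*

*(a) $\mathbb E\,\mathcal E(\hat f)\to0$. In classification, the error probability converges to the Bayes error.*

*(b) Let $\rho\geqslant1$. Suppose that, for all $h\leqslant1$, every $h$-separated subset of the support of $X$ has at most $Ah^{-\rho}$ points. Suppose that $f^*$ extends to a function of norm at most $A$ in the Hölder space $C^\beta(\mathbb R^d)$. Then*
$$
\mathbb E\,\mathcal E(\hat f)\leqslant
\begin{cases}
c\,(\sigma^2/n)^{2\beta/(2\beta+\rho)}+c\,n^{-2\beta/\rho}&\text{if }\beta<\rho/2,\\
c\,(\log n)^c\,n^{-1/2}&\text{if }\beta\geqslant\rho/2,
\end{cases}
$$
*where $c$ depends only on $d,\beta,\rho,a,A$.*

The proof is in Appendix C. For $\beta<\rho/2$ and constant $\sigma$, this is the minimax rate in dimension $\rho$ (Stone, 1982), with no logarithmic loss. Its square root is the minimax rate for classification (Yang, 1999). For $\sigma=0$ it improves to the rate of noiseless recovery. The range $\beta<\rho/2$ includes Lipschitz functions in every dimension $\rho\geqslant3$.

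For $\beta\geqslant\rho/2$, Proposition 3(a) shows that the exponent $1/2$ is exact in case (i). When $\beta>\rho/2$, a Gaussian SVM tuned on a validation set is therefore better in the worst case (Hamm and Steinwart, 2021).

### 4.2 Higher smoothness

The obstruction in Proposition 3(a) is a region of very small probability. It disappears for uniform inputs on the sphere, the setting in which Medvedev et al. (2024) find that no single Gaussian width gives a consistent interpolant.

**Theorem 5** *Consider regression with $X$ uniform on the unit sphere of $\mathbb R^{\rho+1}$, $\rho\geqslant1$, and constant conditional variance $\sigma^2>0$. Let $f^*\in C^\beta$ for any $\beta>0$. Every 1-solution for $\mathcal G_n$ or $\mathcal G$ satisfies*
$$\mathbb E\,\mathcal E(\hat f)\leqslant c\,(\log n)^c\,n^{-2\beta/(2\beta+\rho)},$$
*where $c$ depends only on $\rho$, $\beta$, $\sigma$ and the Hölder norm of $f^*$.*

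The proof, in Appendix D, uses a separate argument based on spherical harmonics.

### 4.3 Subsets of features

Bach et al. (2004) suggest selecting features through kernels on subsets of the coordinates. This also works without tuning (see Appendix C).

**Corollary 6** *Fix $d$, and let $\mathcal K$ contain the family $\mathcal G_n$ on every nonempty subset of the coordinates. Suppose that $X\in[0,1]^d$ and that $f^*$ is a finite sum of $C^\beta$ functions of at most $r$ coordinates each, with $\beta<r/2$. Then every 1-solution satisfies $\mathbb E\,\mathcal E(\hat f)=O(n^{-2\beta/(2\beta+r)})$.*

## 5 Conclusion

A single convex program with no free parameter can choose both the kernel and the amount of regularization. It is consistent even when it fits every label, and it adapts to smoothness, dimension and noise. Our results assume bounded labels, clipped predictions and no unpenalized offset. We do not know whether the dependence on $B$ in Theorem 1 is optimal for $B$ much smaller than $n$, or whether Theorem 5 extends to the squared hinge loss.

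## Appendix A. Proof of Theorem 1

We use the following consequence of Jensen's inequality. If $\mathbb Ee^{A_\kappa}\leqslant1$ for each $\kappa\in\mathcal N$, then any random $\hat\kappa\in\mathcal N$ satisfies $\mathbb Ee^{A_{\hat\kappa}-B(\hat\kappa)}\leqslant1$, and hence
$$\mathbb EA_{\hat\kappa}\leqslant\mathbb EB(\hat\kappa).\tag{3}$$

Define $F(x,u)=\hat f(x)+\sum_i\xi_i1_{u=u_i}$. This function fits all observations, and equals $\hat f$ almost surely at a fresh point. Its squared norm for the learned kernel is at most $\sum_j\|f_j\|_{k_j}^2/\eta_j+|\xi|^2/\eta_0=N^2$, with zero terms omitted. Therefore
$$\|F\|_{\hat\kappa}^2\leqslant(1+1/n)(V+2\tau)\leqslant V+5\tau.\tag{4}$$

After $F$ and $\hat\kappa$ are chosen, put the observations in a uniformly random order. They remain i.i.d. Let $G_i^\kappa$ be the function of least $\kappa$-norm that fits the first $i$ observations, or zero if there is none. Write $G_i=G_i^{\hat\kappa}$. Fix an integer $1\leqslant p\leqslant n/2$, and set
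$$t=n-p,\qquad D=\|F\|_{\hat\kappa}^2-\|G_t\|_{\hat\kappa}^2\geqslant0.$$

**Deleting observations.** Define a norm on $\mathbb R^n$ by
$$\nu(v)=\inf\{\|f\|_{\mathcal K}+|\xi|:f(x_i)+\xi_i=v_i,\ \forall i\}.$$
Its squared dual norm is the supremum of $\alpha^\top K\alpha$ over the Gram matrices $K$ of kernels in $\mathcal C$. The minimum of $\nu$ on $\prod_iI_{y_i}$ is $\sqrt V$. By separation, there is an $\alpha$ with dual norm at most $\sqrt V$ such that $\alpha^\top v\geqslant V$ on this product. In particular, for all such $K$,
$$\alpha^\top K\alpha\leqslant V,\qquad|\alpha|^2\leqslant V,\qquad\alpha^\top y\geqslant V,\qquad\alpha_iv_i\geqslant\alpha_iy_i\ \text{ for }v_i\in I_{y_i}.$$

Let $K$ be the Gram matrix of $\hat\kappa$. Expanding $\|G_t-\sum_{i\leqslant t}\alpha_i\hat\kappa(z_i,\cdot)\|^2\geqslant0$ gives
$$\|G_t\|^2\geqslant2\sum_{i\leqslant t}\alpha_iy_i-\sum_{i,l\leqslant t}\alpha_i\alpha_lK_{il}.$$
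We choose $\alpha$ before the reordering and average over the order. With $\pi_1=t/n$ and $\pi_2=\frac{t(t-1)}{n(n-1)}$, the double sum has mean
$$\pi_2\,\alpha^\top K\alpha+(\pi_1-\pi_2)\sum_iK_{ii}\alpha_i^2\leqslant\pi_1V.$$
The mean of $\|G_t\|^2$ is thus at least $\pi_1V$. Minkowski's inequality applied to $\Phi(g)$ gives $\mathbb EV\leqslant nW$. With (4), we obtain
$$\mathbb ED\leqslant pW+5\tau.\tag{5}$$

**Predicting the deleted observations.** The function $G_{i-1}$ is the projection of zero onto a convex set containing $G_i$. Hence
$$\|G_i\|^2-\|G_{i-1}\|^2\geqslant\|G_i-G_{i-1}\|^2\geqslant(G_i(z_i)-G_{i-1}(z_i))^2\geqslant(\bar G_{i-1}(z_i)-y_i)^2.$$
Since $\|G_n\|\leqslant\|F\|$, the right-hand sides sum to at most $D$ over $t<i\leqslant n$.

For a fixed $\kappa$, let $U_i=(\bar G^\kappa_{i-1}(z_i)-y_i)^2-(f^*(x_i)-y_i)^2$, so that $|U_i|\leqslant4$. Given the past, $U_i$ has mean $e_i=\mathcal E(G^\kappa_{i-1})$ and second moment at most $16e_i$. Let $\theta\leqslant1/3$. The inequality $e^x\leqslant1+x+x^2$ for $|x|\leqslant1$ gives
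$$\mathbb E\exp\Big(\frac\theta{16}\sum_{i>t}\big((1-\theta)e_i-U_i\big)\Big)\leqslant1.$$
By (3) and (5),
$$\frac{1-\theta}p\sum_{s=t}^{n-1}\mathbb E\,\mathcal E(G_s)\leqslant W-\sigma^2+\frac{5\tau+16B/\theta}p.\tag{6}$$

**Stability.** The next lemma uses two classical sparsification devices, the perceptron and Maurey's sampling argument (see Zhang, 2002). They are applied only to *differences*, so the norm of the solution itself, which may be of order $\sqrt n$, does not enter.

**Lemma 7** *Fix $\kappa\in\mathcal C$, $2s$ observations, $\gamma>0$ and an integer $q\geqslant1$. Let $T$ be a uniformly random $s$-subset of the indices, and let $G$ be the least-norm function fitting $T$. Let $M$ be the maximum of*
$$\#\{i\notin T:|\bar F(z_i)-\bar G(z_i)|>\gamma\}$$
*over all $F$ that fit $T$ and satisfy $\|F\|_\kappa^2\leqslant\|G\|_\kappa^2+q\gamma^2$. Set $M=0$ if $T$ cannot be fitted. Then $\Pr(M\geqslant j)\leqslant(4s+1)^{193q}\,2^{-j}$ for all $j\geqslant0$.*

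*Proof.* Let $\gamma_0=\gamma/8$, $r=64q$ and $\phi_i=\kappa(z_i,\cdot)$. Let $\Lambda$ be the set of sums of at most $r$ terms $\pm\gamma_0\phi_i$. It has at most $(4s+1)^r$ elements.

Every $v$ with $\|v\|^2\leqslant r\gamma_0^2$ has an *approximant* $a\in\Lambda$, meaning that $|v(z_i)-a(z_i)|\leqslant\gamma_0$ at all $2s$ points. Indeed, start from $a=0$. While some $i$ violates the inequality, adding $\pm\gamma_0\phi_i$ to $a$ lowers $\|v-a\|^2$ by more than $\gamma_0^2$.

The KKT conditions give $G=\sum_{i\in T}\mu_i\phi_i$, with $\mu_i(u-G(z_i))\geqslant0$ for all $u\in I_{y_i}$. For $\Delta=F-G$, it follows that
$$\|\Delta\|^2+2\sum_{i\in T}|\mu_i|\,|\Delta(z_i)|=\|F\|^2-\|G\|^2\leqslant r\gamma_0^2.$$
Let $a_1$ be an approximant of $\Delta$, and let $J=\{i\leqslant2s:|a_1(z_i)|>2\gamma_0\}$. On $J$ we have $|\Delta(z_i)|>\gamma_0$, so $\sum_{i\in T\cap J}|\mu_i|\leqslant r\gamma_0$.

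Let $v=\sum_{i\in T\cap J}\mu_i\phi_i$. Draw $r$ independent terms, each equal to $\operatorname{sign}(\mu_i)\gamma_0\phi_i$ with probability $|\mu_i|/(r\gamma_0)$ for $i\in T\cap J$, and to zero otherwise. Their sum has mean $v$ and variance at most $r\gamma_0^2$. Thus some $a_2\in\Lambda$ satisfies $\|v-a_2\|^2\leqslant r\gamma_0^2$.

Let $\Pi$ be the projection onto the closed convex set of functions fitting $T\setminus J$. Since $G-v=\sum_{i\in T\setminus J}\mu_i\phi_i$, the KKT conditions show that $G=\Pi v$. Projections are nonexpansive, so $G-\Pi a_2$ has an approximant $a_3$. The functions
$$G'=\Pi a_2+a_3,\qquad F'=G'+a_1$$
are then within $2\gamma_0$ of $G$ and $F$, respectively, at all $2s$ points. Define
$$S=\{i\in J:\max(|\bar G'(z_i)-y_i|,\,|\bar F'(z_i)-y_i|)>2\gamma_0\}.$$
For $i\in T$ we have $\bar F(z_i)=\bar G(z_i)=y_i$, so $S\cap T=\emptyset$. If $|\bar F(z_i)-\bar G(z_i)|>8\gamma_0$, then $i\in J$ and one of the two values is more than $4\gamma_0$ from $y_i$, so $i\in S$.

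For a fixed triple $(a_1,a_2,a_3)\in\Lambda^3$, the set $J$ is fixed, and $S\subset J$ depends on $T$ only through $T\setminus J$. (Put $S=\emptyset$ if $T\setminus J$ cannot be fitted.) If indices joined $T$ independently with probability $1/2$, the event $\{\#S\geqslant j,\ S\cap T=\emptyset\}$ would therefore have probability at most $2^{-j}$. Conditioning on $\#T=s$ costs a factor of at most $2s+1$. A union bound over $\Lambda^3$ completes the proof. ∎

Fix $t\leqslant s<n$. Consider the first $s$ observations, as the set $T$, together with $s$ fresh ones. By exchangeability and Lemma 7, $\mathbb Ee^{M/2}\leqslant6(4s+1)^{193q}$ for each $(\kappa,q)$. Apply (3) to these pairs, with lengths $B(\kappa)+q$, at $\hat\kappa$ and $\hat q=1+\lfloor D/\gamma^2\rfloor$. For a fresh point $Z$, we get
$$\Pr\big(|\bar F(Z)-\bar G_s(Z)|>\gamma\big)\leqslant\frac cn\Big(B+\big(1+\gamma^{-2}\,\mathbb ED\big)\log n\Big).$$
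Integrate against $2\gamma\,d\gamma$ over $[n^{-1/2},2]$; smaller values of $\gamma$ contribute at most $1/n$. By (5),
$$\mathbb E\|\bar F-\bar G_s\|_P^2\leqslant c\Big(\frac{pW\log^2n}n+\varepsilon\Big).\tag{7}$$

**Combining the bounds.** We have $\mathcal E(\hat f)\leqslant(1+\theta)\mathcal E(G_s)+(1+1/\theta)\|\bar F-\bar G_s\|_P^2$. Averaging over $s$ and using (6) and (7) yields
$$\mathbb E\,\mathcal E(\hat f)\leqslant(1+3\theta)(W-\sigma^2)+\frac c\theta\Big(\frac{B+\tau}p+\frac{pW\log^2n}n+\varepsilon\Big).$$
Take $p=\min\{\lfloor n/2\rfloor,\lceil(B+\tau)/\sqrt{W\varepsilon}\,\rceil\}$. Since $W\leqslant R(0)\leqslant1$, the last bracket is at most $2\sqrt{W\varepsilon}+5\varepsilon$. Replacing $\theta$ by $\theta/3$ proves the theorem. ∎

## Appendix B. Construction of covers

**Finite families.** Round every weight up to a multiple of $1/(n(m+1))$. The total weight is then at most $1+1/n$, so normalizing gives a cover. At most $m^s(n(m+1)+1)^{s+1}$ of its elements have $s$ support kernels. We may thus assign them the length $c(s+1)\log(mn)$, which proves Corollary 2.

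**Gaussian kernels.** For fixed $b$, we show that $\mathcal G_{n,b}=\{k_h:n^{-b}\leqslant h\leqslant n^b\}$ has a finite cover with
$$B=\log\#\mathcal N\leqslant c\log^3n,\tag{8}$$
where $c$ depends on $b$ and $d$. With $s=h^2$, the Fourier transform of $k_h$ is a constant times $s^{d/2}e^{-s|\omega|^2/4}$. Pointwise domination of Fourier transforms implies domination of kernels.

Split the range of $s$ into $O(\log n)$ intervals $[s_0,s_1]$ with $s_1\leqslant2s_0$. Let $\eta$ be the mixing measure on one interval, and put $d\mu=s^{d/2}d\eta$. If $\mu$ has more than $q+1$ atoms, replace it by its Gauss-Radau quadrature $\mu'$ (Gautschi, 2004). This is a positive measure on $s_0$ and $q$ further nodes $t_l$ in the interval such that, for smooth $\varphi$ and some $s'$ in the interval,
$$\int\varphi\,d\mu-\int\varphi\,d\mu'=\frac{\varphi^{(2q+1)}(s')}{(2q+1)!}\int(s-s_0)\prod_l(s-t_l)^2\,d\mu.$$

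For $\varphi(s)=e^{-s|\omega|^2/4}$ the right side is nonpositive. The mixture with weights $s^{-d/2}d\mu'$ therefore dominates the original one. The quadrature is exact in degree $2q$, and the Taylor polynomial of that degree at the midpoint approximates $s^{-d/2}$ with relative error at most $c\,4^{-q}$. So $q=O(\log n)$ increases the total weight by a factor of at most $1+1/(8n)$.

There are now $O(\log^2n)$ atoms. For $h'\leqslant h$ we have $k_h\preceq(h/h')^dk_{h'}$. We may thus round the widths down to a geometric grid, and then round all weights up, including that of $\delta$. With grids of size polynomial in $n$, each step costs another factor of at most $1+1/(8n)$. Normalizing gives a cover, and counting its elements gives (8).

## Appendix C. Proofs of Theorem 4 and Corollary 6

Since $\mathcal E\leqslant4$, we may assume that $n$ is large.

**Removing extreme widths.** We first reduce case (ii) to 3-solutions for $\mathcal G_{n,b}$, with $b=\max(6,8/a)$. Take a decomposition of $\hat f$ with objective $N$, where $N^2\leqslant V+2\leqslant3n$. Group its terms as $f_-+f_0+f_+$, according to whether $h$ is below, inside or above $[n^{-b},n^b]$. Let $N_-,N_0,N_+$ be the corresponding sums of norms, and put
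$$\tilde f=f_0+f_+(0)\,k_{n^b}(\cdot,0).$$
Then $\|\tilde f\|_{\mathcal G_{n,b}}\leqslant N_0+N_+$. Since $\|k_h(\cdot,x)-k_h(\cdot,0)\|_{k_h}\leqslant\sqrt2|x|/h$, we also have
$$|\hat f(x)-f_-(x)-\tilde f(x)|\leqslant3N|x|\,n^{-b}.\tag{9}$$

By Markov's inequality, with probability $1-O(n^{-2})$ all $|x_i|$ are at most $n^{b/2}$ and all pairwise distances are at least $n^{-b/2}$. On this event, the Gram matrices of the narrow kernels have norm at most $1+ne^{-n^b}$. Moving the values of $f_-$ and the errors (9) into the slack gives $\tilde f$ an objective of at most $N(1+4n^{-5/2})$. Restricting the family can only increase $V$, so $\tilde f$ is a 3-solution for $\mathcal G_{n,b}$. Off the event, redefine $\tilde f$ to be any such solution.

For any kernel $k$, the Hilbert-Schmidt norm of the covariance operator gives $\|f\|_P^2\leqslant\|f\|_k^2\,(\mathbb Ek(X,X')^2)^{1/2}$. For narrow kernels the expectation is $O(n^{-4})$, so $\|f_-\|_P^2=O(1/n)$. Together with (9) and $\Pr(|X|>n^{b/2})=O(n^{-4})$, this gives
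$$\mathbb E\,\mathcal E(\hat f)\leqslant2\,\mathbb E\,\mathcal E(\tilde f)+O(1/n).$$
In both cases we can therefore apply (2) to $\mathcal G_{n,b}$ for some $b\geqslant2$, with $\varepsilon\leqslant c\log^5n/n$.

**Consistency.** The Hilbert space of $k_1$ is dense in $L^2$ of any probability measure on $\mathbb R^d$ (Steinwart and Christmann, 2008, Theorem 4.63). Part (a) follows from (2).

**Approximation.** By the Littlewood-Paley decomposition, $f^*=\sum_{j\geqslant0}f_j$, where $\|f_j\|_\infty\leqslant c2^{-j\beta}$ and $f_j$ has its spectrum in the ball of radius $2^j$. We localize these terms near the support of $X$.

Fix a Schwartz function $\psi\geqslant0$ that is positive on the closed unit ball and has its spectrum in that ball. Let $Z_j$ be a maximal $2^{-j}$-separated subset of the support, and let
$$\chi_j(x)=c_0\sum_{z\in Z_j}\psi(2^j(x-z)).$$
For suitable constants $c_0,c_1>0$, we have $0\leqslant\chi_j\leqslant1$ everywhere and $\chi_j\geqslant c_1$ on the support. Moreover, $\int\chi_j^2\leqslant\int\chi_j\leqslant c2^{j(\rho-d)}$.

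Given $J$, choose integers $1\leqslant M_j\leqslant c(J-j+1)$ with $(1-c_1)^{M_j}\leqslant2^{-(\beta+1)(J-j)}$, and define
$$g=\sum_{j\leqslant J}g_j,\qquad g_j=f_j\big(1-(1-\chi_j)^{M_j}\big).$$
Then $|g-f^*|\leqslant c2^{-J\beta}$ on the support. Also $|g_j|\leqslant c2^{-j\beta}M_j\chi_j$, and $g_j$ has its spectrum in the ball of radius $1/h_j$, where $h_j=2^{-j}/(M_j+1)$. The Fourier expression of the Gaussian norm gives $\|g_j\|_{k_{h_j}}^2\leqslant c\,h_j^{-d}\int g_j^2$. If $2^J\leqslant n$, all the $h_j$ lie in $[n^{-2},1]$, and so
$$\|g\|_{\mathcal G_n}\leqslant c\sum_{j\leqslant J}(J-j+1)^{1+d/2}\,2^{j(\rho/2-\beta)}.$$

**Rates.** If $\beta<\rho/2$, this sum is at most $c2^{J(\rho/2-\beta)}$. Take $2^{-J}$ of order $\max\{(\sigma^2/n)^{1/(2\beta+\rho)},n^{-1/\rho}\}$. The infimum in (2) is then at most $c2^{-2J\beta}$. The terms $\sigma\sqrt\varepsilon$ and $\varepsilon$ are of smaller order, because $2\beta/(2\beta+\rho)<1/2$ and $2\beta/\rho<1$.

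If $\beta\geqslant\rho/2$, take $2^J$ of order $n^{1/\rho}$. Then $\|g-f^*\|_P^2\leqslant c/n$ and $\|g\|_{\mathcal G_n}\leqslant c(\log n)^c$. This proves (b).

For Corollary 6, apply the quadrature of Appendix B separately to each subset of coordinates, which preserves (8). Then approximate each summand of $f^*$ as above, with $\rho=r$. ∎

## Appendix D. Proof of Theorem 5

By Appendix C, it suffices to treat 3-solutions for $\mathcal K=\mathcal G_{n,b}$ and large $n$. We restrict all kernels and functions to the sphere. This leaves $V$ unchanged and does not increase norms. Let
$$J=\lceil n^{1/(2\beta+\rho)}\rceil,\qquad J'=\lceil J\log^3n\rceil,\qquad L=\log^4n.$$
Let $\Pi_J$ be the projection onto spherical harmonics of degree at most $J$, a space whose dimension is of order $J^\rho$.

By Jackson's theorem, there is a polynomial $g$ of degree at most $J$ with $|g-f^*|\leqslant cJ^{-\beta}$ on the sphere. Write $y_i=g(x_i)+\zeta_i+w_i$, where $w_i=y_i-f^*(x_i)$. Then $|\zeta|^2\leqslant cJ^\rho$.

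**Spectral estimates.** With $t=X^\top X'$, the Funk-Hecke formula gives the eigenvalue of $k_h$ in degree $l$ as $\mu_l=\mathbb E[e^{-2(1-t)/h^2}P_l(t)]$. Here $P_l$ is the Gegenbauer polynomial with $|P_l|\leqslant P_l(1)=1$. The eigenvalues, counted with multiplicity, sum to one.

Markov's polynomial inequality gives $1-P_l(t)\leqslant l^2(1-t)$. For $h\leqslant1$, it follows that $\mu_l\leqslant\mu_0\asymp h^\rho$, and that $\mu_l\geqslant\mu_0/2$ when $l\leqslant1/(ch)$. Taking $h=1/(cJ)$, we get
$$\|u\|_{\mathcal K}\leqslant cJ^{\rho/2}\|u\|_P\quad\text{for all }u\text{ of degree at most }J.\tag{10}$$

For a kernel $k$, let $\lambda(k)$ be the sum of its eigenvalues up to degree $J'$, with multiplicity. We claim that for all $k\in\mathcal C$ and all functions $u$ on the sphere with $\|u\|_k<\infty$,
$$\|\Pi_Ju\|_{\mathcal K}\leqslant(1+1/n)\sqrt{\lambda(k)}\,\|u\|_k.\tag{11}$$

- If $k=k_h$ with $h\leqslant1/(J\log n)$, then $\lambda(k)\geqslant(J\log n)^\rho\mu_0/c$ and $\|u\|_P^2\leqslant\mu_0\|u\|_k^2$. So (11) follows from (10).
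- If $k=k_h$ with larger $h$, let $S$ be a sum of a Poisson$(2/h^2)$ number of random signs. Then $e^{-2(1-t)/h^2}=\mathbb E\,T_{|S|}(t)$, where $T_l$ is the Chebyshev polynomial. Orthogonality and a Chernoff bound give $\mu_l\leqslant\Pr(|S|\geqslant l)\leqslant c\,e^{-l/(J\log n)}$. Hence $\lambda(k)\geqslant1-n^{-2}$, and (11) follows from $\|\Pi_Ju\|_k\leqslant\|u\|_k$.
- For a mixture, write $u=\sum_ju_j$ with $\|u\|_k^2=\sum_j\|u_j\|_{k_j}^2/\eta_j$. Apply the Cauchy-Schwarz inequality, using $\lambda(k)=\sum_j\eta_j\lambda(k_j)$.

**Splitting a kernel.** Fix $\kappa$ in the cover (8). Let $\mathcal V$ be the span of the harmonics of degree at most $J'$ and of the other harmonics whose $\kappa$-eigenvalue exceeds $L/n$. Let $p_0,p_1$ be the dimensions of these two parts, and $\lambda_0,\lambda_1$ their eigenvalue sums. Then
$$p_0\leqslant L^cJ^\rho,\qquad p_1\leqslant n\lambda_1/L,\qquad p:=p_0+p_1\leqslant2n/L.$$
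Remove these components from $\kappa$. Add a multiple of $\delta$ to bring the diagonal to $\gamma=\max(1-\lambda_0-\lambda_1,1/2)$, and divide by $\gamma$. The resulting kernel $\kappa'$ has unit diagonal and eigenvalues at most $2L/n$.

**Lemma 8** *With probability at least $1-e^{-L/c}$, whenever $v\in\mathcal V$ and $v+F'$ fits all observations,*
$$\|F'\|_{\kappa'}^2\geqslant|w|^2+L^{-c}\,n\,\|v+F'-f^*\|_P^2-c\,p-L^cJ^\rho.$$

*Proof.* We use two standard tools.

The first is the matrix Chernoff inequality (Tropp, 2015). Let $\Sigma=\sum_i\psi_i\otimes\psi_i$, where the $\psi_i$ are $n$ i.i.d. vectors of norm at most one in a separable Hilbert space. If $\mathbb E\Sigma\preceq\mu I$ with $\mu\geqslant1$, then $\Sigma\preceq3\mu I$ except with probability $4ne^{-\mu}$. If $\mathbb E\Sigma=\mu I$ in dimension $p$, then $\Sigma\succeq\mu I/2$ except with probability $pe^{-\mu/8}$.

The second is the Hanson-Wright inequality (Rudelson and Vershynin, 2013). Given the inputs, for any fixed matrix $A$, except with probability $2e^{-L}$,
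$$|w^\top Aw-\sigma^2\operatorname{tr}A|\leqslant c\big(\sqrt L\,\|A\|_F+L\|A\|_{\rm op}\big).$$
For $A\succeq0$, the right side is at most $\frac12\sigma^2\operatorname{tr}A+cL\|A\|_{\rm op}$.

Let $K$ be the Gram matrix of $\kappa'$, let $M=K-I$, and let $s_2=\mathbb E\kappa'(Z,Z')^2$. With probability at least $1-e^{-L/c}$,
$$\|K\|_{\rm op}\leqslant cL,\qquad n\|u\|_P^2\leqslant2\sum_iu(x_i)^2\ \ \forall u\in\mathcal V,\qquad n^2s_2\leqslant c(\|M\|_F^2+L^2).\tag{12}$$
The first two bounds follow from the Chernoff inequality, since the squares of an orthonormal basis of $\mathcal V$ sum to $p$ at every point.

For the third, note that $r_i=\sum_{l<i}K_{il}^2$ has conditional mean $(i-1)s_2$, by rotation invariance. It is at most the norm of the Gram matrix of the first $i-1$ points. Stop when this norm exceeds $cL$. Then $\exp\big(\sum_i(\frac12(i-1)s_2-r_i)/(cL)\big)$ is a supermartingale, and Markov's inequality gives the bound.

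Let $Q$ be the projection in $\mathbb R^n$ onto the sample values of $\mathcal V$, and let $Q^\perp=I-Q$. Define
$$\alpha=Q^\perp w,\qquad M'=Q^\perp MQ^\perp,\qquad H=\sum_i\alpha_i\kappa'(z_i,\cdot).$$
Since $\operatorname{tr}M=0$ and $M\succeq-I$, we have $\operatorname{tr}M'\leqslant p$. Also, $\|H\|_P^2$ is a positive quadratic form in $w$ with trace at most $ns_2$. The Hanson-Wright inequality therefore gives
$$
\begin{gathered}
|Qw|^2\leqslant2p+cL,\qquad w^\top M'w\leqslant p+cL\|M'\|_F,\qquad\|M'\|_F\leqslant c|M'w|+L^c,\\
|QM\alpha|^2\leqslant L^cp,\qquad\|H\|_P^2\leqslant cLns_2,\qquad|\alpha^\top\zeta|\leqslant c\sqrt L\,|\zeta|.
\end{gathered}
$$

Now let $\Delta=\|F'-H\|_{\kappa'}$, and let $u$ be the vector of sample values of $v-g\in\mathcal V$. Since $v+F'$ interpolates,
$$\|F'\|_{\kappa'}^2=|w|^2-|Qw|^2+\Delta^2+2\alpha^\top\zeta-w^\top M'w.\tag{13}$$
The sample values of $F'-H$ form the vector $Qw+\zeta-u-M\alpha$, whose norm is at most $c\sqrt L\,\Delta$. Applying $Q^\perp$ and $Q$ to it gives
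$$\|M'\|_F\leqslant L^c(\Delta+J^{\rho/2}),\qquad|u|^2\leqslant L^c(\Delta^2+p+J^\rho).\tag{14}$$
The first of these bounds and (13) imply
$$\|F'\|_{\kappa'}^2\geqslant|w|^2+\tfrac12\Delta^2-3p-L^cJ^\rho.\tag{15}$$

Finally, write $v+F'-f^*=(v-g)+(g-f^*)+(F'-H)+H$. The four terms satisfy
$$n\|v-g\|_P^2\leqslant2|u|^2,\qquad n\|g-f^*\|_P^2\leqslant cJ^\rho,\qquad n\|F'-H\|_P^2\leqslant2L\Delta^2,$$
$$n\|H\|_P^2\leqslant cL(\|M\|_F^2+L^2)\leqslant cL\big(\|M'\|_F^2+2p\|M\|_{\rm op}^2+L^2\big).$$
By (14), $n\|v+F'-f^*\|_P^2\leqslant L^c(\Delta^2+p+J^\rho)$. Substituting this lower bound on $\Delta^2$ in (15) proves the lemma. ∎

**Comparison with $g$.** By (8), with probability $1-O(1/n)$ the lemma holds for every $\kappa$ in the cover. With the same probability,
$$|w|^2=(1+o(1))\sigma^2n,\qquad|w+\zeta|^2\leqslant|w|^2+L^cJ^\rho.$$
We work on these events. By (10), $\|g\|_{\mathcal K}=o(\sqrt n)$, so $\Phi(g)^2=(1+o(1))\sigma^2n$.

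Take $\kappa=\hat\kappa$ and $F$ as in (4), so that $\|F\|_\kappa\leqslant\Phi(g)+cn^{-1/2}$. Split $F=v+F'$, where $v$ is the projection of $\hat f$ onto $\mathcal V$. By orthogonality and the definition of $\kappa'$,
$$\|F\|_\kappa^2\geqslant\|\Pi_{J'}\hat f\|_\kappa^2+\|F'\|_{\kappa'}^2/\gamma.$$
Lemma 8 gives $\|F'\|_{\kappa'}^2\geqslant(1-o(1))\sigma^2n$. This rules out $\gamma=1/2$, so $(1-\lambda_0)/\gamma\geqslant1+\lambda_1$. The Cauchy-Schwarz inequality and (11) now give
$$\|F\|_\kappa\geqslant\sqrt{\lambda_0}\,\|\Pi_{J'}\hat f\|_\kappa+\sqrt{1+\lambda_1}\,\|F'\|_{\kappa'}\geqslant\|\Pi_J\hat f\|_{\mathcal K}+\sqrt{1+\lambda_1}\,\|F'\|_{\kappa'}-cn^{-1/2}.$$

Let $e=\|\hat f-f^*\|_P$. Applying (10) to $g-\Pi_J\hat f$ gives
$$\Phi(g)\leqslant\|\Pi_J\hat f\|_{\mathcal K}+cJ^{\rho/2}(e+J^{-\beta})+|w+\zeta|.$$
The term $\|\Pi_J\hat f\|_{\mathcal K}$ cancels between the two bounds. Squaring, and using $J^{\rho/2-\beta}\leqslant J^\rho/\sqrt n$, we get
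$$(1+\lambda_1)\|F'\|_{\kappa'}^2\leqslant|w|^2+L^cJ^\rho+c\sqrt{nJ^\rho}\,e+cJ^\rho e^2.$$

On the left, $\lambda_1\|F'\|_{\kappa'}^2\geqslant\sigma^2Lp_1/2$, which exceeds the term $c\,p_1$ in Lemma 8. That lemma therefore yields
$$L^{-c}ne^2\leqslant L^cJ^\rho+c\sqrt{nJ^\rho}\,e+cJ^\rho e^2.$$
Since $L^cJ^\rho=o(n)$, we conclude that $\mathcal E(\hat f)\leqslant e^2\leqslant L^cJ^\rho/n$. The excluded events contribute $O(1/n)$ to the expectation. ∎

## Appendix E. Proof of Proposition 3

(a) Call the two points $x'$ and $x''$. With probability $1/(8\sqrt n)$, let $(X,Y)=(x',1)$. Otherwise let $X=x''$ and let $Y$ be a uniform sign. Let $n_0$ be the number of observations at $x''$, and $S$ the sum of their labels.

By Markov's inequality, with probability at least $1/2$ we have both $n_0\geqslant n-\sqrt n/2$ and $S^2/n_0\leqslant4$. Every $f$ then has total loss at least $n_0-S^2/n_0\geqslant n-\sqrt n/2-4$. If $|f(x')|\geqslant1/2$, then $\|f\|_{\mathcal K}\geqslant1/2$, and so $\Phi(f)^2>n+1\geqslant V+1$ for large $n$. On this event every 1-solution thus has $|\hat f(x')|<1/2$, and $\mathcal E(\hat f)\geqslant1/(32\sqrt n)$.

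(b) Let $X$ be uniform on $\{-1,1\}^n$, let $Y$ be an independent uniform sign, and let $k_j$ be the linear kernel on coordinate $j$. Then $W=\sigma^2=1$, and $f(x)=v^\top x$ has norm $\|v\|_1$.

Let $\mathbf X$ be the design matrix, and let $s=\mathbf X^\top y/\sqrt n$. The entries of $s$ are independent and asymptotically standard normal. With probability tending to one, $\|\mathbf X\|_{\rm op}\leqslant3\sqrt n$ and the set $S=\{j:s_j\geqslant2\}$ has at least $n/50$ elements.

The vector $v=1_S/(9\sqrt n)$ then satisfies $|y-\mathbf Xv|^2\leqslant n-\#S/3$. Hence
$$\sqrt V\leqslant\sqrt n-\frac{\#S}{18\sqrt n}\leqslant\Big(1-\frac1{900}\Big)\sqrt n.$$
For any $v$, the Cauchy-Schwarz inequality gives $\Phi\geqslant\sqrt n-v^\top s\geqslant(1-3|v|)\sqrt n$. Every 1-solution therefore has $|v|\geqslant1/3000$ for large $n$. Since $\mathbb E(v^\top X)^4\leqslant3|v|^4$, the Paley-Zygmund inequality gives $\mathcal E(\hat f)\geqslant1/c$. ∎
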